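# Nonconvex Agnostic Federated Learning: Faster Aggregation with Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Agnostic federated learning minimizes the largest weighted average of the clients' losses over a set of admissible weights. In each round, the server sees all the losses and one weighted sum of the gradients. For smooth nonconvex losses, the number of rounds needed to reach an $\varepsilon$-stationary point has been known to lie between $\varepsilon^{-2}$ and $\tilde O(\varepsilon^{-3})$. We determine it for deterministic algorithms, and find that it depends on how far the weights may deviate from uniform. For the average loss of the worst $1/\Pi$ fraction of the clients, with $2\le\Pi\le1/\varepsilon$, it is $\Theta(\Pi^{1/3}\varepsilon^{-7/3})$. For the loss of the worst of $N$ clients, it is $\varepsilon^{-8/3}$ up to a factor $\log^{2/3}N$. The lower bounds hold with polynomially many clients and variables.

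## 1 Introduction

A model that minimizes the average loss of many clients may serve some of them badly. Agnostic federated learning (Mohri et al., 2019), also called group distributionally robust optimization, guards against this by minimizing
$$F(x)=\max_{y\in\mathcal Y}\ \sum_{i=1}^N y_if_i(x),\qquad x\in\mathbb R^d. \tag{1}$$
Here $f_i$ is the loss of client $i$ and $\mathcal Y$ is a set of probability vectors. The whole simplex gives the loss of the worst client. The capped simplex $\mathcal Y_\Pi$, defined by $y_i\le\Pi/N$ for all $i$, gives the average loss of the worst $1/\Pi$ fraction, or conditional value at risk.

A loss is one number and is cheap to collect. Gradients are expensive, and under secure aggregation the server sees only their weighted sum. The same holds on a single machine, where a forward pass returns every loss and a backward pass returns one weighted gradient.

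**Communication protocol.** Algorithm 1 describes this access. It is the standard first-order oracle for the function $\sum_iy_if_i(x)$. Choosing the weights after seeing the current losses takes two rounds.

> **Algorithm 1: Generic protocol**
> 1. **For** each round $k=1,2,\dots$:
>    - the server chooses $x^k\in\mathbb R^d$ and $y^k\in\mathbb R^N$ from the earlier answers;
>    - it receives $f_1(x^k),\dots,f_N(x^k)$ and $\sum_iy_i^k\nabla f_i(x^k)$.
> 2. **Return** a model computed from the answers.

**Round complexity.** In 2019, Davis and Drusvyatskiy showed that the subgradient method finds an $\varepsilon$-stationary point in $O(\varepsilon^{-4})$ steps. In the same year, Drusvyatskiy and Paquette, and Thekumparampil et al., obtained $\tilde O(\varepsilon^{-3})$ for problems that include (1). In 2020, Lin et al. obtained the same exponent for nonconvex–concave games, and the exponent $5/2$ for a weaker notion of stationarity. J. Zhang et al. (2020) reached $O(\varepsilon^{-2})$ under strict complementarity, with constants that depend on the instance.

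Lower bounds for general nonconvex–concave games (see M. Zhang et al., 2026) do not transfer to (1), in which every client's loss is smooth and Lipschitz. The best lower bound we know for (1) is the $\Omega(\varepsilon^{-2})$ bound for a single function (Carmon et al., 2020).

More recently, Karmarkar et al. (2025, 2026) showed that the maximum of *linear* losses can be minimized over a ball with $\tilde O(\varepsilon^{-2/3})$ queries. This matches a deterministic lower bound of Kornowski and Shamir (2025); Wu and Fang (2026) study the randomized case. To our knowledge, the correct exponent for nonconvex losses has remained open.

**Our contribution.** We settle this question for deterministic algorithms. With the smoothness constant, the Lipschitz constant and the initial gap held fixed, the results are as follows.

| Objective | Lower bound | Upper bound |
|---|---|---|
| Worst $1/\Pi$ fraction, fixed $\Pi\ge2$ | $\Omega(\varepsilon^{-7/3})$ | $O(\varepsilon^{-7/3})$ |
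| Worst $1/\Pi$ fraction, $2\le\Pi\le1/\varepsilon$ | $\Omega(\Pi^{1/3}\varepsilon^{-7/3})$ | $O(\Pi^{1/3}\varepsilon^{-7/3})$ |
| Worst client | $\Omega(\varepsilon^{-8/3})$ | $O(\varepsilon^{-8/3}\log^{2/3}N)$ |

The upper bound in the last row is what one expects from calling an optimal linear solver at every descent step. The first two rows show that this reduction is polynomially wasteful when the weights are bounded. The main technical contribution is one construction that proves all three lower bounds.

## 2 Analysis of the round complexity

In this section we fix the setting, state the results and explain the two regimes. The proofs are in Appendix A.

### 2.1 Framework of the analysis

Vector norms are Euclidean. Write $f=(f_1,\dots,f_N)$, and let $J(x)$ be the $N\times d$ matrix with rows $\nabla f_i(x)$. For $L$-smooth losses, $F+\frac L2\|\cdot\|^2$ is convex, so the point
$$\hat x=\arg\min_{x'}\ \{F(x')+L\|x'-x\|^2\}$$
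is well defined. We call $x$ **$\varepsilon$-stationary** if $2L\|x-\hat x\|\le\varepsilon$. This is the usual criterion: the left side is the norm of the gradient of the Moreau envelope.

We count rounds only, and the answers are exact. The server knows $\mathcal Y$, $\varepsilon$ and the constants below.

### 2.2 Assumptions of the analysis

**Assumption 1 (Smoothness).** Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2 (Bounded gradients).** $\|\nabla f_i(x)\|\le G$ for all $i$ and $x$.

**Assumption 3 (Initial gap).** $F(0)-\inf F\le\Delta$.

**Assumption 4 (Bounded skewness).** $\mathcal Y$ is a closed convex set of probability vectors that contains the uniform vector $\mathbf u$, and $N\|y\|^2\le\Pi$ for all $y\in\mathcal Y$.

**Remark 1.** The quantity $\max_{\mathcal Y}N\|y\|^2$ is the skewness of Mohri et al. (2019). Assumption 4 holds for $\mathcal Y_\Pi$, for the $\chi^2$-ball of radius $\Pi-1$ around $\mathbf u$, and for the whole simplex with $\Pi=N$.

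### 2.3 Preliminaries

We use the dimensionless quantities
$$T=\frac{L\Delta}{\varepsilon^2},\qquad \kappa=\frac G\varepsilon,\qquad H=\min\{T,\kappa\},$$
and suppose that $T,\kappa\ge1$. We also set
$$\rho=\frac{\varepsilon}{2L},\qquad \gamma=\frac{L\rho^2}{8}=\frac{\rho\varepsilon}{16},\qquad \mathbb B=\{s\in\mathbb R^d:\|s\|\le\rho\}.$$
At a point $x$, write $\ell=f(x)$. For a matrix $A$, define the convex function
$$h_A(s)=\max_{y\in\mathcal Y}\ \langle y,\ell+As\rangle .$$
A **good step** for $A$ is a vector $s\in\mathbb B$ with $h_A(s)\le\min_{\mathbb B}h_A+\gamma$.

**Lemma 1.** Suppose that $x$ is not $\varepsilon$-stationary and that $\|A-J(x)\|_F\le\varepsilon/32$. Then every good step $s$ for $A$ satisfies $F(x+s)<F(x)-2\gamma$.

The protocol does not return products $J(x)s$. The next lemma obtains them from differences of losses, in a way that is exactly consistent with one nearby matrix.

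**Lemma 2.** Suppose that $f(x)$ is known. Any adaptive sequence of requests for products $As$ and $A^\top y$ can be answered with at most two rounds per request, so that all the answers are exact for a single matrix $A$ with $\|A-J(x)\|_F\le\varepsilon/32$.

### 2.4 Main theorems and corollary

The two strategies in the first theorem are defined in Section 3.

**Theorem 1 (Upper bounds).** Under Assumptions 1–4, the deterministic strategies FedReuse and FedReset return an $\varepsilon$-stationary point. They use respectively
$$O\Big(T\kappa^{2/3}(\Pi/H)^{1/3}\Big)\qquad\text{and}\qquad O\Big(T\kappa^{2/3}(1+\ln\Pi)^{2/3}\Big)$$
rounds, and they query only weights in $\mathcal Y$.

**Theorem 2 (Lower bound).** There is an absolute constant $c>0$ with the following property. Suppose that
$$\Pi\ge2,\qquad \mathcal Y\supseteq\mathcal Y_\Pi,\qquad 1/c\le T\le\kappa^2,\qquad N\ge\kappa^{15},\qquad d\ge\kappa^3 .$$
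For every deterministic algorithm, there are losses satisfying Assumptions 1–3 on which it needs at least
$$c\,T\kappa^{2/3}\min\{1,\Pi/H\}^{1/3}$$
rounds to return an $\varepsilon$-stationary point. The algorithm may query arbitrary weights in $\mathbb R^N$.

**Corollary 1.** Fix $L,G,\Delta$, let $\varepsilon$ be small, and let $N\ge\kappa^{15}$ and $d\ge\kappa^3$. The deterministic round complexity is:

1. $\Theta(\Pi^{1/3}\varepsilon^{-7/3})$ for $\mathcal Y_\Pi$ and for the $\chi^2$-ball of radius $\Pi-1$, whenever $2\le\Pi\le1/\varepsilon$;
2. $\Omega(\varepsilon^{-8/3})$ and $O(\varepsilon^{-8/3}\log^{2/3}N)$ for the whole simplex.

**Remark 2.** The condition $T\le\kappa^2$ means $L\Delta\le G^2$. Under the hypotheses of both theorems, the bounds match in $L,G,\Delta,\varepsilon$ and $\Pi$ simultaneously. They match up to a constant if $\Pi\le H$, and up to $O(\log^{2/3}\Pi)$ otherwise.

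### 2.5 Consequences of the main results

The following discussion is informal. A descent method makes about $T$ steps of length $\varepsilon/L$, and solves a linear game at each step.

#### 2.5.1 Small skewness

One step changes each gradient by at most $\varepsilon$, so it takes $\kappa$ steps to renew the Jacobian. During that time, what the server learns in one game helps in the next. For bounded $\Pi$ and $T\ge\kappa$, this reduces the average cost of a game from $\kappa^{2/3}$ to $\kappa^{1/3}$.

#### 2.5.2 Large skewness

The weights can concentrate on any of about $\Pi$ disjoint groups of clients, and knowledge about one group need not help with another. This multiplies the cost by $\Pi^{1/3}$. Once $\Pi\ge H$, every step can involve a group about which the server knows nothing useful. Solving each game from scratch is then optimal up to the logarithm.

## 3 Strategies

Both strategies share an outer loop and differ in how they find a good step.

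### 3.1 Outer loop

Start from $x=0$ and repeat the following.

1. Compute a good step $s$, using the products supplied by Lemma 2. We refer to this as a *call*.
2. Query $f(x+s)$. If $F(x+s)<F(x)-2\gamma$, replace $x$ by $x+s$. Otherwise return $x$.

This is a standard trust-region scheme (Cartis et al., 2011). By Lemma 1, the returned point is $\varepsilon$-stationary. There are at most $\Delta/(2\gamma)+1=16T+1$ calls. In each call, the rows $A_i$ of $A$ have norm at most $2G$.

### 3.2 Inner strategies

**FedReuse.** Set
$$K=\lceil(\Pi\kappa^2/H)^{1/3}\rceil,\qquad \alpha=\frac1{K\gamma},\qquad \tau=\frac{\sqrt{N/\Pi}}{\alpha\rho}.$$
For pairs $z=(s,y)$ and $z'=(s',y')$, define
$$\mathcal G(z)=(A^\top y,\,-\ell-As),\qquad \mathcal V(z,z')=\frac{\|s-s'\|^2}{2\rho^2}+\frac{N\|y-y'\|^2}{2\Pi}.$$
The server stores a matrix $B$, initially zero, and keeps it from one call to the next. Write $E=A-B$. Each call starts from $z=(0,\mathbf u)$ and repeats these operations.

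1. Compute $Es$ and $E^\top y$. Let $\tilde z=(\tilde s,\tilde y)$ be the saddle point, over $(s',y')\in\mathbb B\times\mathcal Y$, of
$$\alpha\big[\langle y',\ell+Bs'+Es\rangle+\langle E^\top y,s'\rangle\big]+\frac{\|s'-s\|^2}{2\rho^2}-\frac{N\|y'-y\|^2}{2\Pi}.$$
2. Compute $E\tilde s$ and $E^\top\tilde y$, and test whether
$$\|E(\tilde s-s)\|\le\tau\|\tilde s-s\|\quad\text{and}\quad\|E^\top(\tilde y-y)\|\le\tau\|\tilde y-y\|. \tag{2}$$
3. If (2) holds, *accept* $\tilde s$. Replace $z$ by the minimizer $z_+$ of $\alpha\langle\mathcal G(\tilde z),\cdot\rangle+\mathcal V(z,\cdot)$ on $\mathbb B\times\mathcal Y$.
4. Otherwise, *reject* $\tilde s$. Let $v$ be the unit vector along $\tilde s-s$ if the first inequality fails, and along $E^\top(\tilde y-y)$ if only the second fails. Replace $B$ by $B+Evv^\top$.

After $K$ acceptances, return the average of the accepted vectors. Then project $B$ onto the Frobenius ball of radius $2G\sqrt N$.

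*Interpretation.* An iteration either advances mirror-prox (Nemirovski, 2004) or improves $B$ by a Broyden (1965) update. This alternative is due to Karmarkar et al. (2025), who also reuse a model between subproblems; see Jiang et al. (2023) for a related use of online learning. Here $B$ tracks a Jacobian that drifts along the descent path.

**FedReset.** Set $\Lambda=1+\ln\Pi$ and
$$K=\lceil(256\Lambda\kappa)^{2/3}\rceil,\qquad r=\frac\rho{\sqrt K},\qquad \alpha=\frac1{8Gr},\qquad \eta=\frac{\rho^2}{2\Lambda}.$$
For a score vector $S\in\mathbb R^N$, let
$$\operatorname{smax}(S)=\max_{y\in\mathcal Y}\{\langle y,S\rangle-\mathrm{KL}(y\|\mathbf u)\},$$
and let $y(S)=\nabla\operatorname{smax}(S)$ be the maximizer. Each call starts from $s=0$, $S=0$ and the orthogonal projector $P=0$. The server always knows $B=AP$. It performs the following $3K$ times.

1. Let $y=y(S)$ and compute $A^\top y$. Let $\tilde s$ minimize
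$$\operatorname{smax}\big(S+\alpha(\ell+Bs')\big)+\alpha\langle(A-B)^\top y,s'\rangle$$
over $s'\in\mathbb B$ with $\|s'-s\|\le r$.
2. Let $\tilde y=y(S+\alpha(\ell+B\tilde s))$ and compute $A^\top\tilde y$.
3. Let $s_+$ be the projection of $s-\theta\eta\alpha A^\top\tilde y$ onto $\mathbb B$. Take $\theta=1$ if this gives $\|s_+-s\|\le r$. Otherwise take $\theta\in(0,1)$ with $\|s_+-s\|=r$, and call the iteration *damped*.
4. Let $P_+$ project onto the span of the range of $P$, $\tilde s$ and $s_+$. Compute $AP_+$ and $p_i=\|(P_+-P)A_i\|^2/(4G^2)$.
5. Let $S_+=S+\theta\big(\alpha(\ell+A\tilde s)-p\big)$, and continue from $(s_+,S_+,P_+)$.

Return the average of the vectors $\tilde s$ with weights $\theta$.

*Interpretation.* The weights are a softmax of accumulated losses. Each client is penalized for the part of its gradient just discovered, and its total penalty is at most one. This gives the rate of Karmarkar et al. (2026), for any $\mathcal Y$ and with an affine term. The penalty is a second-order correction as in Steinhardt and Liang (2014). The small ball and the damping follow ideas of Carmon et al. (2021, 2022).

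## 4 Conclusion and discussion

**Contribution.** The deterministic complexity of nonconvex agnostic federated learning has exponent $7/3$ for bounded weights and $8/3$ for the worst client. The skewness governs the transition between the two.

**Limitation.** The lower bound covers deterministic algorithms and requires many clients. A factor $\log^{2/3}\Pi$ remains when $\Pi>H$. Sharp dependence on $L$, $G$ and $\Delta$ is proved only when $L\Delta\le G^2$. The strategies use exact losses, and we do not count the server's arithmetic or memory.

**Further work.** The main remaining question is whether randomization changes the exponents. The cases of few clients and of noisy losses are also not covered.

## A Complete proofs

Except in Section A.4, all implied constants are absolute.

### A.1 Proof of the preliminary lemmas

*Proof of Lemma 1.* Write $h=h_{J(x)}$. Smoothness gives $|F(x+s)-h(s)|\le\frac L2\|s\|^2$. Let $u=\hat x-x$, so that $\|u\|>\rho$. The function minimized by $\hat x$ is $L$-strongly convex, hence
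$$F(x)\ge F(\hat x)+\tfrac32L\|u\|^2\ge h(u)+L\|u\|^2 .$$
Since $h$ is convex and $h(0)=F(x)$,
$$h(\rho u/\|u\|)\le F(x)-L\rho\|u\|<F(x)-8\gamma .$$
On $\mathbb B$ we have $|h_A-h|\le\rho\varepsilon/32=\gamma/2$. A good step therefore satisfies $h(s)<F(x)-6\gamma$, and $F(x+s)\le h(s)+4\gamma$. ∎

*Proof of Lemma 2.* Maintain orthonormal vectors $e_1,e_2,\dots\in\mathbb R^d$ and vectors $a_1,a_2,\dots\in\mathbb R^N$.

- On a request $s$, extend the orthonormal family so that its span contains $s$. Answer $\sum_l\langle e_l,s\rangle a_l$.
- On a request $y$, query $J(x)^\top y$ and extend the family so that its span contains this vector. Answer $\sum_l\langle y,a_l\rangle e_l$.

When a vector $e_l$ is added, query $f(x+t_le_l)$ with $t_l=2^{-l}\varepsilon/(32L\sqrt N)$. Let $a_l$ be the projection of $(f(x+t_le_l)-f(x))/t_l$ onto the orthogonal complement of the requests $y$ already answered.

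For each such $y$, the vector $J(x)^\top y$ lies in the span of $e_1,\dots,e_{l-1}$. So $J(x)e_l$ belongs to that complement, and
$$\|a_l-J(x)e_l\|\le\sqrt N\,Lt_l/2 .$$
Define $A$ by $Ae_l=a_l$ for the final family, and $A=J(x)$ on its orthogonal complement. Then $\|A-J(x)\|_F\le\varepsilon/32$.

The answers to requests $s$ are clearly exact. The answer to a request $y$ is exact because later vectors $a_l$ are orthogonal to $y$ and $J(x)^\top y$ lies in the span of the family. ∎

### A.2 Proof of the upper bounds (Theorem 1)

By Section 3.1 and Lemma 2, it suffices to show that each call returns a good step, and to count the products. Each iteration of either strategy uses at most five products.

**Accuracy of FedReuse.** Consider an accepted iteration. Let
$$\mathcal E=\big(E^\top(\tilde y-y),\,-E(\tilde s-s)\big).$$
The optimality conditions for $\tilde z$ and $z_+$ give, for every $z'\in\mathbb B\times\mathcal Y$,
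$$\alpha\langle\mathcal G(\tilde z)-\mathcal E,\tilde z-z_+\rangle\le\mathcal V(z,z_+)-\mathcal V(z,\tilde z)-\mathcal V(\tilde z,z_+),$$
$$\alpha\langle\mathcal G(\tilde z),z_+-z'\rangle\le\mathcal V(z,z')-\mathcal V(z_+,z')-\mathcal V(z,z_+).$$
By (2), the identity $\alpha\tau=\sqrt{N/\Pi}/\rho$ and Young's inequality,
$$\alpha\langle\mathcal E,\tilde z-z_+\rangle\le\mathcal V(z,\tilde z)+\mathcal V(\tilde z,z_+).$$
Adding the three inequalities yields
$$\alpha\big[\langle y',\ell+A\tilde s\rangle-\langle\tilde y,\ell+As'\rangle\big]\le\mathcal V(z,z')-\mathcal V(z_+,z').$$
Assumption 4 gives $\mathcal V((0,\mathbf u),z')\le1$. Take $s'$ to minimize $h_A$ on $\mathbb B$, sum over the $K$ acceptances, and maximize over $y'$. The returned average has error at most $1/(\alpha K)=\gamma$.

**Number of rejections.** Every rejection has $\|Ev\|>\tau$. This is immediate if the first test fails. If the second fails, then
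$$\|Ev\|\,\|\tilde y-y\|\ge\langle\tilde y-y,Ev\rangle=\|E^\top(\tilde y-y)\|>\tau\|\tilde y-y\|.$$
The update replaces $E$ by $E(I-vv^\top)$, so $\|E\|_F^2$ decreases by more than $\tau^2$.

Initially $\|E\|_F^2\le4G^2N$. The projection at the end of a call does not increase it, because the ball contains $A$. The matrix $A'$ of the next call satisfies
$$\|A'-A\|_F\le\sqrt NL\rho+\varepsilon/16\le\sqrt N\varepsilon .$$
Since $A$, $A'$ and $B$ all lie in the ball, passing to $A'$ increases $\|E\|_F^2$ by at most $8GN\varepsilon$.

Now $\tau^2=K^2\varepsilon^2N/(256\Pi)$. The total number of rejections over all calls is therefore at most
$$\frac{4G^2N+128TGN\varepsilon}{\tau^2}=O\Big(\frac{\Pi(\kappa^2+\kappa T)}{K^2}\Big)=O\Big(\frac{T\,\Pi\kappa^2}{HK^2}\Big)=O(TK).$$
There are also $O(TK)$ acceptances. This proves the first bound.

**One iteration of FedReset.** Since $\mathbf u\in\mathcal Y$, the maximizers $y(S)$ have positive entries. For any $S$ and $U$, write $y=y(S)$ and $y'=y(S+U)$. The optimality of $y$ and the Gibbs variational inequality give
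$$\operatorname{smax}(S+U)-\operatorname{smax}(S)\le\langle y',U\rangle-\mathrm{KL}(y'\|y)\le\ln\sum_iy_ie^{U_i}. \tag{3}$$

Define
$$\xi=\alpha(A-B)\tilde s,\qquad \xi'=\alpha(A-B)(\tilde s-s_+).$$
We have $Ps=s$, so $\xi=\alpha A(P_+-P)(\tilde s-s)$ and $\xi'=\alpha A(P_+-P)(\tilde s-s_+)$. Hence
$$|\xi_i|\le\tfrac14\sqrt{p_i},\qquad|\xi_i'|\le\tfrac12\sqrt{p_i},\qquad 0\le p_i\le1 .$$
It follows that
$$e^{\xi_i-p_i}-1-\xi_i=(e^{\xi_i}-1-\xi_i)-e^{\xi_i}(1-e^{-p_i})\le\frac{p_i}{16}-\frac{3p_i}8\le-\xi_i'^2 .$$
Apply the first inequality in (3) to the increment $\alpha(\ell+B\tilde s)$. Then apply both inequalities to the further increment $\xi-p$, and use $\ln a\le a-1$. With $S'=S+\alpha(\ell+A\tilde s)-p$, we obtain
$$\operatorname{smax}(S')-\operatorname{smax}(S)\le\alpha\langle\tilde y,\ell+A\tilde s\rangle-\mathrm{KL}(\tilde y\|y)-\sum_i\tilde y_i\xi_i'^2. \tag{4}$$

The point $s_+$ is feasible in step 1, so $\langle B^\top\tilde y+(A-B)^\top y,\tilde s-s_+\rangle\le0$. Therefore
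$$\alpha\langle A^\top\tilde y,\tilde s-s_+\rangle\le\langle\tilde y-y,\xi'\rangle\le\mathrm{KL}(\tilde y\|y)+\sum_i\tilde y_i\xi_i'^2. \tag{5}$$
The second inequality follows from
$$\sum_i\tilde y_i(\xi_i'-\xi_i'^2)\le\sum_i\tilde y_i\ln(1+\xi_i')\le\mathrm{KL}(\tilde y\|y)+\ln(1+\langle y,\xi'\rangle).$$

Let $s^\star$ minimize $h_A$ on $\mathbb B$. Combining (4) and (5),
$$\operatorname{smax}(S')-\operatorname{smax}(S)\le\alpha h_A(s^\star)+\alpha\langle A^\top\tilde y,s_+-s^\star\rangle .$$
Now $S_+=(1-\theta)S+\theta S'$. Convexity of $\operatorname{smax}$ and the projection inequality for $s_+$ give
$$\operatorname{smax}(S_+)-\operatorname{smax}(S)\le\theta\alpha h_A(s^\star)+\frac{\|s-s^\star\|^2-\|s_+-s^\star\|^2-\|s_+-s\|^2}{2\eta}. \tag{6}$$

**Accuracy of FedReset.** Let $\Theta$ be the sum of the weights $\theta$, let $\bar s$ be the returned average, and let $K_0$ count the damped iterations. By Pythagoras, the penalties of each client sum to at most one. By Jensen's inequality, $\mathrm{KL}(y\|\mathbf u)\le\ln(N\|y\|^2)\le\ln\Pi$ on $\mathcal Y$. The final score thus satisfies $\operatorname{smax}(S)\ge\alpha\Theta h_A(\bar s)-\Lambda$.

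Summing (6) from $\operatorname{smax}(0)=0$ gives
$$\alpha\Theta\big(h_A(\bar s)-h_A(s^\star)\big)+\Lambda K_0/K\le2\Lambda .$$
Both terms on the left are nonnegative. Hence $K_0\le2K$ and $\Theta\ge K$, and the error is at most
$$\frac{2\Lambda}{\alpha K}=16\Lambda G\rho K^{-3/2}\le\gamma .$$
Each call uses $O(K)$ products, which proves the second bound. ∎

### A.3 Proof of the lower bound (Theorem 2)

We hide a sequence of coordinates so that each round reveals at most one. This method, and the radial squashing used below, follow Carmon et al. (2020). Li et al. (2021) and S. Zhang et al. (2021) inserted inner chains into a nonconvex outer chain. Kornowski and Shamir (2025) hid a linear chain from queries on both sides.

Two further devices are needed here. First, a client cannot afford to carry many inner chains at once, so a *clock* variable turns them on and off slowly. Second, many violated chains could share the available weight and create false stationary points. A *pinning* term prevents this without revealing any coordinate.

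Notation introduced in this subsection is local to it.

#### Parameters

We first work without units. Fix an integer $n\ge1$ and a real number $W\ge\sqrt n$. Set
$$g=\lfloor\min\{\Pi/2,W,n\}\rfloor,\qquad m=\Big\lfloor\Big(\frac{W^2g}{\min\{W,n\}}\Big)^{1/3}\Big\rfloor,\qquad D=n(m+2).$$
Then $g\ge1$ and $1\le m\le W^{2/3}$. Suppose that $N\ge4gD^5$ and $d\ge2D+1$.

The hidden vector $z\in\mathbb R^D$ consists of $n$ consecutive *stages*
$$z_j=(a_j,u_{j,1},\dots,u_{j,m},b_j).$$
The clock is a further variable $t\in\mathbb R$.

#### The outer chain

Fix a nondecreasing $C^\infty$ function $\Psi$ that is $0$ on $(-\infty,0]$, is $1$ on $[1,\infty)$, and has $\Psi'\le2$. Define
$$\chi(s)=\Psi(s-1),\qquad\omega(s)=\Psi(2-|s|),\qquad\beta(s)=\int_s^\infty\omega,$$
$$\Omega(s)=\int_s^{s+1}\Psi,\qquad\upsilon(s)=\int_0^s\Psi(|r|)(r-3)\,dr .$$
Thus $\omega=1$ on $[-1,1]$ and $\omega=0$ outside $(-2,2)$. Also $0\le\beta\le4$, and $\beta=0$ on $[2,\infty)$. With the conventions $b_0=2$ and $b_{n+1}=0$, let
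$$\begin{aligned}\phi(t,a,b)={}&9\int_0^t\big(2\Psi(r-n)-1\big)\,dr+18\sum_{j=1}^n\Omega(t-j)\big(1-\chi(b_j)\big)\\&+\sum_{j=1}^n\Big[17\upsilon(b_j)+\chi(b_{j+1})\beta(b_j)+\omega(t-j)\chi(b_{j-1})\beta(a_j)\Big].\end{aligned}$$
We also regard $\phi$ as a function of $(t,z)$. It has the following properties.

- **(P1)** $\nabla\phi$ is $O(1)$-Lipschitz. Indeed, at any point, each row of the Hessian has $O(1)$ nonzero entries, all bounded.
- **(P2)** $\phi(0)\le4$ and $\phi\ge-O(n)$.
- **(P3)** The quantities $\partial_t\phi$ and $\partial_{b_j}\phi-17b_j$ are $O(1)$.
- **(P4)** $|\partial_{a_j}\phi|\le1$, and this derivative vanishes unless $|t-j|<2$.

**Lemma 3.** Let $\Phi(t,b)=\phi(t,b,b)$. If $b_n\le2$, then $\|\nabla\Phi(t,b)\|_\infty\ge1$.

*Proof.* Suppose that all partial derivatives have absolute value below one. In $\partial_{b_j}\Phi$, the terms other than $17\upsilon'(b_j)$ are nonpositive, except for at most two terms containing $\chi'(b_j)\beta(\cdot)$. These two total at most $16$. Since $\upsilon'\le-1$ on $(-\infty,-1]\cup[1,2]$, no $b_j$ with $1\le j\le n$ lies in that set. Each is therefore *low*, meaning $|b_j|<1$, or *high*, meaning $b_j>2$.

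For a low coordinate,
$$\partial_{b_j}\Phi\le-\chi(b_{j+1})-\omega(t-j)\chi(b_{j-1}). \tag{7}$$
So a low coordinate is never followed by a high one. The high coordinates are thus $b_1,\dots,b_k$ for some $0\le k<n$.

If $t\in[k,k+1]$, then (7) gives $\partial_{b_{k+1}}\Phi\le-1$, a contradiction. Otherwise, use the telescoping identity
$$\sum_{j=k+1}^n\Omega'(t-j)=\Psi(t-k)-\Psi(t-n)$$
to obtain
$$\partial_t\Phi=9\big(2\Psi(t-k)-1\big)+\omega'(t-k-1)\beta(b_{k+1}).$$
The first term is $\pm9$ and the second has absolute value at most $8$. This is again a contradiction. ∎

#### The inner chains

For one stage $v=(a,u_1,\dots,u_m,b)$, define $m+1$ *links* by
$$\mathsf Mv=\Big(u_1-\frac a{\sqrt m},\ u_2-u_1,\ \dots,\ u_m-u_{m-1},\ \frac b{\sqrt m}-u_m\Big).$$
Then $\|\mathsf M\|\le2$, and the kernel of $\mathsf M$ is spanned by
$$\mathbf e=(1,m^{-1/2},\dots,m^{-1/2},1),\qquad\|\mathbf e\|^2=3 .$$
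Let $\delta(v)=v-b\mathbf e$. Its last entry is zero. Summing links shows that its middle entries are at most $\|\mathsf Mv\|_1$ in absolute value, and its first entry at most $\sqrt m\|\mathsf Mv\|_1$. Hence
$$\|\delta(v)\|\le\sqrt{2m(m+1)}\,\|\mathsf Mv\|\le2m\|\mathsf Mv\|. \tag{8}$$
Write $\delta_j=\delta(z_j)$ and $\delta=(\delta_j)_j$. The weighted links are $c=(c_j)_j$, where
$$c_j(t,z)=200\,m\,w_j(t)\,\mathsf Mz_j,\qquad w_j(t)=\frac1{1+(t-j)^2/W^2}.$$
Note that $|w_j'|\le w_j/W$ and $|w_j''|\le6w_j/W^2$.

#### The pinning term

Let $\psi(s)=(s-\frac32)\,\omega(s/C)$, where the absolute constant $C\ge4$ is large enough that $|\psi''|\le\frac14$. Then $\psi(3)=\frac32$ and $\psi'(3)=1$. For a stage $v$ with last entry $b$, put
$$P(v)=b^2\,\psi\big(\langle\mathbf e,v\rangle/b\big),\qquad Q(v)=\tfrac12\|v\|^2-P(v),$$
with $P(v)=0$ when $b=0$.

As a function of the pair $(\langle\mathbf e,v\rangle,b)$, $P$ is homogeneous of degree two. It is smooth away from the origin, because $\psi$ has compact support. So $\nabla P$ is $O(1)$-Lipschitz, and $\nabla P(v)=0$ whenever $b=0$.

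For fixed $b$, the function $Q$ is $\frac12$-strongly convex in the other entries. Its value and its gradient in those entries vanish at $v=b\mathbf e$. Therefore
$$Q(v)\ge\tfrac14\|\delta(v)\|^2,\qquad\langle\nabla Q(v),\delta(v)\rangle\ge\tfrac12\|\delta(v)\|^2,\qquad\|\nabla Q(v)\|=O(\|\delta(v)\|). \tag{9}$$
The last bound holds because $b\mathbf e$ is a global minimizer of $Q$.

#### The clients

Let $\nu=\lfloor N/(2g)\rfloor\ge2D^5$. Form $g$ groups, each containing $\nu$ pairs of clients, and call the other clients *spare*. Assign stage $j$ to group $j\bmod g$.

Number each link by the position $k\in\{1,\dots,D\}$ of its first coordinate in $z$. It joins positions $k$ and $k+1$. Link $k$ receives a vector $\sigma^k\in[-1,1]^\nu$. This defines a column $\Sigma^k\in\mathbb R^N$, equal to $+\sigma_l^k$ and $-\sigma_l^k$ on the $l$-th pair of the assigned group, and zero elsewhere. Let $\Sigma$ be the matrix with these columns.

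**Lemma 4.** Suppose that the vectors $\sigma^k$ must be chosen in order, each subject to at most $D$ homogeneous linear equations announced just before its choice. They can be chosen so that, for every vector $c$ of link values and every stage $j$,
$$\max_{y\in\mathcal Y}\langle y,\Sigma c\rangle\ge\tfrac15\|c_j\|. \tag{10}$$

*Proof.* We use the fourth moment method (Berger, 1997). Require in addition that $\sigma^k$ be orthogonal to all earlier vectors, and to all entrywise products of three earlier vectors. There are at most $2D^3$ equations in total. Take a vertex of the intersection of their solution space with $[-1,1]^\nu$. At most $2D^3$ of its entries differ from $\pm1$.

Let $\mathbb E$ denote the average over the $\nu$ entries. Then $\mathbb E[1-(\sigma^k)^2]\le D^{-2}\le\frac19$. Let $\bar c$ be the part of $c$ assigned to the group of stage $j$, and let $Z=\sum_k\bar c_k\sigma^k$. Orthogonality gives $\mathbb EZ^2\ge\frac89\|\bar c\|^2$.

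In the expansion of $\mathbb EZ^4$ there are three kinds of terms.

- Terms whose indices match in pairs contribute at most $3\|\bar c\|^4$.
- Terms with four distinct indices vanish.
- Every other term involves a moment $\mathbb E[(\sigma^k)^2\sigma^{k'}\sigma^{k''}]$ with $k'\ne k''$. This is within $D^{-2}$ of $\mathbb E[\sigma^{k'}\sigma^{k''}]=0$.

So $\mathbb EZ^4\le3\|\bar c\|^4+D^{-2}\|\bar c\|_1^4\le4\|\bar c\|^4$. By Hölder's inequality,
$$\mathbb E|Z|\ge\frac{(\mathbb EZ^2)^{3/2}}{(\mathbb EZ^4)^{1/2}}\ge\tfrac25\|\bar c\| .$$

In each pair of the group, give weight $2g/N$ to one client whose entry of $\Sigma c$ is nonnegative. Give weight $1/N$ to each spare client, and zero to all others. This vector lies in $\mathcal Y_\Pi$, and its value is $(2g\nu/N)\,\mathbb E|Z|\ge\frac12\mathbb E|Z|$. ∎

#### The losses

Write $x=(t,\xi)\in\mathbb R\times\mathbb R^{d-1}$. Let $V$ have orthonormal columns $v_1,\dots,v_D\in\mathbb R^{d-1}$. Let $R=C_0W$, with an absolute constant $C_0\ge1$ fixed in Lemma 6. Define
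$$\varrho(r)=\int_0^r\omega(s/R)\,ds,\qquad q(\xi)=\int_0^{\|\xi\|}\varrho,\qquad\Gamma(\xi)=\nabla q(\xi)=\varrho(\|\xi\|)\frac{\xi}{\|\xi\|}.$$
The map $\Gamma$ is the identity for $\|\xi\|\le R$, and $\|\Gamma(\xi)\|\le2R$ everywhere. Its Jacobian has norm at most one and is $O(1/R)$-Lipschitz. The losses are
$$f_i(x)=q(\xi)+\phi(t,z)-\sum_jP(z_j)+\big(\Sigma\,c(t,z)\big)_i,\qquad z=V^\top\Gamma(\xi). \tag{11}$$
From now on, $\Sigma$ satisfies (10).

**Lemma 5.** For an absolute constant $C_1\ge1$, each $f_i$ is $C_1$-smooth and $C_1W$-Lipschitz, and $F(0)-\inf F\le C_1n$.

*Proof.* The last term of (11) has the form $\langle\pi_i(t),z\rangle$. Only stages assigned to the group of client $i$ contribute. There are at most $\lceil n/g\rceil$ of them, and their indices are spaced $g$ apart. Summing over these stages,
$$\sum_jw_j(t)^2\le\min\Big\{\lceil n/g\rceil,\ 1+\frac{2W}g\Big\}\le\frac{3\min\{W,n\}}g .$$
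Since the entries of $\Sigma$ lie in $[-1,1]$,
$$\|\pi_i(t)\|^2=O\Big(m^3\,\frac{\min\{W,n\}}g\Big)=O(W^2).$$
In the same way, $\|\pi_i'\|=O(1)$ and $\|\pi_i''\|=O(1/W)$.

On the convex set $\{(t,z):\|z\|\le2R\}$, this term therefore has gradient of norm $O(W)$ and is $O(1)$-smooth. The same holds for $\phi-\sum_jP(z_j)$, by (P1), (P3), (P4), the properties of $P$, and $\sqrt n\le W$. Composing with $V^\top\Gamma$ preserves these bounds, because the extra contribution to smoothness is $O(W)\cdot O(1/R)$. The function $q$ is $1$-smooth and $2R$-Lipschitz.

Finally, $0\le\varrho'\le1$ and $Q\ge0$ give
$$q(\xi)\ge\tfrac12\varrho(\|\xi\|)^2\ge\tfrac12\|z\|^2\ge\sum_jP(z_j).$$
With (10), this shows $F\ge\phi$. Since $F(0)=\phi(0)$, property (P2) completes the proof. ∎

#### Location of the stationary points

**Lemma 6.** There are absolute constants $C_0$ and $\varepsilon_0\in(0,\frac1{10}]$ with the following property. If $y$ attains the maximum in (1) at $x$ and $\|J(x)^\top y\|\le\varepsilon_0$, then $b_n>2$ at $x$.

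*Proof.* Let $\zeta=J(x)^\top y$ and $\mu=\Sigma^\top y$, with blocks $\mu_j$. The clients differ only in the last term of (11). So (10) gives
$$\langle\mu,c\rangle\ge\tfrac15\max_j\|c_j\|\ge0. \tag{12}$$

**Bound for $\|\xi\|$.** Suppose that $\|\xi\|\ge R$, and evaluate $\varrho$ and $\varrho'$ at $\|\xi\|$. By homogeneity of $P$ and linearity of $c$ in $z$, the component of $\zeta$ along $(0,\xi/\|\xi\|)$ equals
$$(1-\varrho')\varrho+\frac{\varrho'}\varrho\Big[\varrho^2-\|z\|^2+2\sum_jQ(z_j)+\langle\nabla_z\phi,z\rangle+\langle\mu,c\rangle\Big].$$
By (P3) and (P4), $\langle\nabla_z\phi,z\rangle\ge17\|b\|^2-C'\sqrt n\|z\|$ for an absolute constant $C'$. Also $\|z\|^2\le2\|\delta\|^2+6\|b\|^2$ and $\|z\|\le\varrho$. By (9) and (12), the bracket is at least $\varrho^2/4-C'\sqrt n\,\varrho$.

Choose $C_0=4(C'+1)$. Since $\varrho\ge R\ge C_0\sqrt n$, the bracket is at least $\varrho$. The displayed component is then at least $(1-\varrho')\varrho+\varrho'\ge1$, a contradiction.

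Hence $\|\xi\|<R$ and $z=V^\top\xi$. Write $\zeta=(\zeta_t,\zeta_\xi)$. The $j$-th block of $V^\top\zeta_\xi$ is
$$\zeta_j=\nabla_{z_j}\phi+\nabla Q(z_j)+200\,m\,w_j\,\mathsf M^\top\mu_j. \tag{13}$$

**Bound for $\|\delta\|$.** The last entry of $\delta_j$ is zero, and $\mathsf M\delta_j=\mathsf Mz_j$. Pairing (13) with $\delta_j$ gives
$$\langle\zeta_j,\delta_j\rangle=(a_j-b_j)\,\partial_{a_j}\phi+\langle\nabla Q(z_j),\delta_j\rangle+\langle\mu_j,c_j\rangle. \tag{14}$$
By (P4), the first term on the right is nonzero for at most four stages, and has absolute value at most $\|\delta_j\|$. For these stages $w_j\ge\frac15$, so (8) and (12) give
$$\langle\mu,c\rangle\ge\tfrac15\|c_j\|\ge4\|\delta_j\| .$$
Thus $\langle\mu,c\rangle$ dominates the sum of these first terms. Summing (14) over $j$ and using (9) gives $\frac12\|\delta\|^2\le\varepsilon_0\|\delta\|$. Therefore
$$\|a-b\|\le\|\delta\|\le2\varepsilon_0 .$$

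**Bound for $\nabla\Phi$.** Pair (13) with $\mathbf e$, and recall that $\mathsf M\mathbf e=0$. By (9),
$$(\partial_{a_j}+\partial_{b_j})\phi(t,a,b)=O(\varepsilon_0)\quad\text{for every }j.$$
Next, (14), (9) and (P4) give
$$\sum_j|\langle\mu_j,c_j\rangle|\le\varepsilon_0\|\delta\|+2\|\delta\|+O(\|\delta\|^2)=O(\varepsilon_0).$$
The clock component of $\zeta$ is
$$\zeta_t=\partial_t\phi+\sum_j\frac{w_j'}{w_j}\langle\mu_j,c_j\rangle ,$$
and $|w_j'/w_j|\le1$. So $\partial_t\phi(t,a,b)=O(\varepsilon_0)$.

By (P1), replacing $a$ by $b$ changes these derivatives by $O(\varepsilon_0)$. Hence $\|\nabla\Phi(t,b)\|_\infty=O(\varepsilon_0)$. For $\varepsilon_0$ small enough this is below one, and Lemma 3 gives $b_n>2$. ∎

#### Hiding the coordinates

**Lemma 7.** For every deterministic algorithm that uses fewer than $D$ rounds, one can choose $V$ and $\Sigma$, with $\Sigma$ satisfying (10), so that $b_n=0$ at its output.

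*Proof.* Treat the output as one more query, and add dummy queries until there are $D$. On receiving query $k$, consisting of $x^k=(t^k,\xi^k)$ and $y^k$, make two choices.

- Choose a unit vector $v_k$ orthogonal to $v_1,\dots,v_{k-1}$ and to $\xi^1,\dots,\xi^k$. This is possible because $d-1\ge2D$.
- If link $k$ exists, choose $\sigma^k$ by Lemma 4 so that $\Sigma^k$ is orthogonal to $y^1,\dots,y^k$.

We check that the answer to query $k$ does not depend on later choices. Whatever they are, the entries of $z$ in positions $k,k+1,\dots,D$ vanish at $x^k$.

*Losses.* All links numbered $k$ or higher have value zero. So the losses depend only on earlier choices.

*Link part of the gradient.* These links also have coefficient $\langle y^k,\Sigma^l\rangle=0$, where $l\ge k$. The other links involve only $v_1,\dots,v_k$.

*Common part of the gradient.* The term $q$ involves no choice. The partial derivatives of $\phi-\sum_jP(z_j)$ vanish in every position above $k$:

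- If stage $j$ contains such a position, then $b_j=0$, so $\nabla P(z_j)=0$.
- If $b_j$ is in such a position, then $b_j=b_{j+1}=0$. So $\partial_{b_j}\phi=0$, because $\chi(0)=\chi'(0)=\upsilon'(0)=0$.
- If $a_j$ is in such a position, then $j\ge2$ and $b_{j-1}=0$. So $\partial_{a_j}\phi=0$.

The answers can therefore be given one at a time, and they agree with the final instance. Since $v_D$ is orthogonal to every $\xi^k$, the output has $b_n=0$. ∎

#### Scaling

Let $c_0=\varepsilon_0/C_1\le\frac1{10}$, and take
$$W=c_0\kappa,\qquad n=\lfloor c_0^2T\rfloor,\qquad\lambda=\frac{\varepsilon}{c_0L}.$$
If $c_0^{-2}\le T\le\kappa^2$, then $1\le n\le W^2$. Moreover $D\le3W^{8/3}$ and $g\le W$. So $2D+1\le\kappa^3\le d$ and $4gD^5\le\kappa^{15}\le N$, as required.

Replace each $f_i$ by
$$x\mapsto\frac{L\lambda^2}{C_1}\,f_i(x/\lambda).$$
By Lemma 5, the new losses are $L$-smooth, their gradients have norm at most $L\lambda W=G$, and the initial gap is at most $L\lambda^2n\le\Delta$. The scaling multiplies gradients by $\varepsilon/\varepsilon_0$.

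Suppose that an algorithm returns an $\varepsilon$-stationary point $x$ in fewer than $D$ rounds on the scaled instance of Lemma 7. By the optimality of $\hat x$ and Danskin's theorem, some maximizing $y$ at $\hat x$ satisfies $J(\hat x)^\top y=2L(x-\hat x)$. This vector has norm at most $\varepsilon$, so Lemma 6 gives $b_n>2$ at $\hat x/\lambda$.

However, $b_n$ is a $1$-Lipschitz function of the unscaled point, it vanishes at $x/\lambda$, and $\|x-\hat x\|/\lambda\le c_0/2$. This is a contradiction. The number of rounds is thus at least
$$D\ge n\Big(\frac{W^2g}{\min\{W,n\}}\Big)^{1/3}.$$
Since $n\asymp T$, $W\asymp\kappa$ and $g\asymp\min\{\Pi,H\}$, the right side is of order $T\kappa^{2/3}\min\{1,\Pi/H\}^{1/3}$. ∎

### A.4 Proof of Corollary 1

For fixed $L,G,\Delta$ and small $\varepsilon$, we have $T\asymp\varepsilon^{-2}$ and $H=\kappa\asymp\varepsilon^{-1}$. Theorem 1 gives the upper bounds, using FedReuse in the first case and FedReset with $\Pi=N$ in the second.

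For the lower bounds, apply Theorem 2 with $\Delta$ replaced by $\min\{\Delta,G^2/L\}$. This ensures $T\le\kappa^2$ and only shrinks the class of instances. The $\chi^2$-ball of radius $\Pi-1$ contains $\mathcal Y_\Pi$, and the whole simplex equals $\mathcal Y_N$ with $N\ge H$. ∎
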